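\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\hks}{h_{\mathrm{KS}}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title[Thinning and the Pinsker factor]{Thinning of Stationary Point Processes and the Pinsker Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

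\maketitle

ABSTRACT. We determine when R\'enyi's thinning theorem holds in relative entropy. For a stationary point process on $\R^d$ some thinning of which has finite specific relative entropy, the relative entropy per retained point decreases to an explicit limit, given by the conditional intensity of the process on its Pinsker factor. For such processes the Pinsker factor is exactly the germ at time zero of the Poisson--F\"ollmer process. For unit intensity we deduce a stationary Law of Thin Numbers and, when the Fisher information is finite, the exact coefficient of $1/n$ in its rate. For processes of unit intensity and finite Fisher information that are invariant under all translations, we also compute the limiting specific relative entropy of a superposition of many independent copies. No ergodicity or mixing is assumed.

\section{Introduction}

\subsection{Thinning}

R\'enyi \cite{R} showed that a renewal process becomes Poisson when most of its points are deleted at random and the remaining ones are rescaled. His theorem extends to all ergodic stationary point processes of finite positive intensity. The Palm--Khintchine theorem gives the same limit for superpositions of independent copies. See \cite[Chapter 11]{DVJ} for both results.

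\medskip
\textbf{Definition}: Let $\xi$ be a point process on $\R^d$ and $a\in[0,1]$. The \emph{$a$--thinning} $T_a\xi$ is obtained by keeping each point of $\xi$ independently with probability $a$.
\medskip

All our point processes have locally finite mean measure, and \emph{unit intensity} means that this measure is Lebesgue measure. We call $\xi$ \emph{stationary} if its law is invariant under translations by $\Z^d$, and \emph{$\R^d$--stationary} if it is invariant under all translations. Put
\[
Q=[0,1)^d,\qquad \Lambda_n=[-n,n)^d,\qquad B_n=\Lambda_n\cap\Z^d .
\]
Let $\pi_a$ be the law of the Poisson process of intensity $a$, and let $H_\Lambda(\xi|\pi_a)$ be the relative entropy between the restrictions of the two laws to $\Lambda$. The \emph{specific relative entropy} of a stationary process is
\[
h(\xi|\pi_a):=\lim_{n\to\infty}\frac{H_{\Lambda_n}(\xi|\pi_a)}{|\Lambda_n|}=\sup_n\frac{H_{\Lambda_n}(\xi|\pi_a)}{|\Lambda_n|},
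\]
where the limit exists by superadditivity \cite{GZ}. If $\xi$ has unit intensity, then $h(T_a\xi|\pi_a)/a$ is the relative entropy per retained point. It is also the specific relative entropy of the rescaled process in R\'enyi's theorem.

For a single $\N$--valued random variable, the behaviour of entropy under thinning is well understood. Harremo\"es, Johnson and Kontoyiannis \cite{HJK} proved the Law of Thin Numbers. Yu \cite{Y} proved that the convergence is monotone, using his Thinning Lemma $H(T_aX|\pi_a)\le aH(X|\pi_1)$. Kavvadias \cite{K} derived the Thinning Lemma and the Law of Thin Numbers from the Poisson--F\"ollmer process of \cite{KL,ARS}, obtained rates in terms of Fisher information, and studied the equality cases. In the present language, these results concern processes with independent counts in different cells. The extension of the theory to dependent variables is raised as an open problem in \cite[Section 1]{J}.

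Barron's entropic central limit theorem \cite{B} suggests that, for an ergodic process of unit intensity, $h(T_a\xi|\pi_a)/a$ should tend to zero once it is finite. This is false, even for mixing processes. We identify the obstruction exactly.

\subsection{The Pinsker factor}

By a \emph{system} we mean a standard probability space $(\Omega,\cA,\p)$ with a measure preserving action $(\theta_z)_{z\in\Z^d}$. A \emph{factor} is an invariant sub-$\sigma$-algebra. All $\sigma$-algebras are taken modulo null sets. We write $\sH$ and $\sI$ for Shannon entropy and mutual information. For a finite partition $\alpha$, let
\[
\alpha^{B}:=\bigvee_{z\in B}\theta_z^{-1}\alpha,\qquad \hks(\alpha):=\lim_{n\to\infty}\frac{\sH(\alpha^{B_n})}{|B_n|}.
\]
The Kolmogorov--Sinai entropy of a factor is the supremum of $\hks$ over its finite partitions. The \emph{Pinsker factor} $\Pi$ is the largest factor of zero entropy.

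A stationary point process defines a system, on which $\Z^d$ acts by translation. We denote its Pinsker factor by $\Pi(\xi)$. If $\xi$ is an equivariant function on a larger system, then $\Pi(\xi)=\Pi\cap\sigma(\xi)$.

\subsection{Results}

Throughout, $\phi(x)=x\log x-x+1$. Our main result is the entropic form of R\'enyi's theorem.

\begin{theorem}\label{thm:renyi}
Let $\xi$ be a stationary point process with $h(T_b\xi|\pi_b)<\infty$ for some $b\in(0,1]$. Then the random measure $\E[\xi\,|\,\Pi(\xi)]$ has a density $\rho$, and
\[
\frac{h(T_a\xi|\pi_a)}{a}\ \searrow\ \E\int_Q\phi(\rho(x))\dd x\qquad\text{as } a\searrow0 .
\]
In particular, the limit is zero if and only if $\rho=1$ almost everywhere, almost surely.
\end{theorem}

We call $\rho$ the \emph{Pinsker intensity} of $\xi$. The proof also shows that, conditionally on $\Pi(\xi)$, the process $T_a\xi$ is within $o(a)$ of a Poisson process of intensity $a\rho$ in specific relative entropy; see \eqref{eq:pyth}.

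To couple all thinnings, give each point of $\xi$ an independent uniform label in $(0,1)$, and let $\xi_t$ consist of the points with label at most $t$. Then $(\xi_t)_{0\le t\le1}$ is the Poisson--F\"ollmer process of $\xi$. Let $\cF_t=\sigma(\xi_s:s\le t)$ and $\cF_{0+}=\bigcap_{t>0}\cF_t$. In a bounded window $\cF_{0+}$ is trivial. In infinite volume we have the following description.

\begin{theorem}\label{thm:germ}
Under the assumptions of Theorem \ref{thm:renyi}, $\cF_{0+}=\Pi(\xi)$.
\end{theorem}

Thus an event can be recovered from arbitrarily sparse random samples of the points exactly when it has zero entropy.

We turn to superpositions. A point process $\zeta$ has \emph{Papangelou intensity} $p$ if, for all measurable $G\ge0$,
\[
\E\int G(\zeta-\delta_x,x)\,\zeta(\mathrm dx)=\E\int G(\zeta,x)\,p(\zeta,x)\dd x .
\]
For stationary $\zeta$, the analogue of the \emph{Fisher information} of \cite{K} is
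\[
I(\zeta|\pi_a):=a\E\int_Q\Big(\frac{p(\zeta,x)}{a}-1\Big)^2\dd x ,
\]
with $I(\zeta|\pi_a)=\infty$ if there is no Papangelou intensity. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and put
\[
\eta^n:=\xi^1+\dots+\xi^n,\qquad v:=\E\int_Q(\rho(x)-1)^2\dd x .
\]
The Law of Thin Numbers holds whatever $\rho$ is, and $\rho$ appears in its rate.

\begin{theorem}\label{thm:thin}
Let $\xi$ be stationary with unit intensity, and let $h(T_b\xi|\pi_b)<\infty$ for some $b\in(0,1]$. Then $h(T_{1/n}\eta^n|\pi_1)$ is nonincreasing in $n$ and tends to $0$. If moreover $I(T_b\xi|\pi_b)<\infty$ for some $b\in(0,1]$, then
\[
\lim_{n\to\infty}n\,h(T_{1/n}\eta^n|\pi_1)=\frac v2 .
\]
\end{theorem}

Our next theorem, at $a=1$, gives the exact entropic rate in the Palm--Khintchine theorem. We use $\hat c(k)=\int c(x)e^{-2\pi ik\cdot x}\dd x$. The \emph{spectral measure} $\Gamma$ of a centered, locally square integrable, $\R^d$--stationary random signed measure $M$ is defined by $\E|M(c)|^2=\int|\hat c|^2\dd\Gamma$ for $c\in C_c^\infty(\R^d)$.

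\begin{theorem}\label{thm:super}
Let $\xi$ be $\R^d$--stationary with unit intensity, and let $a\in(0,1]$. Assume that $I(T_a\xi|\pi_a)<\infty$ or, more generally, that
\begin{equation}\label{eq:hyp}
\int_0^aI(T_t\xi|\pi_t)\,\frac{\mathrm dt}{t}<\infty .
\end{equation}
Then the spectral measure of $\xi-\rho\dd x$ has a density $S$. With $S_a:=1-a+aS$,
\[
\lim_{n\to\infty}h(T_a\eta^n|\pi_{an})=\frac{av}{2}+\frac12\int_{\R^d}\big(S_a(k)-1-\log S_a(k)\big)\dd k .
\]
\end{theorem}

The integral is the Kolmogorov--Szeg\H{o} expression for the relative entropy rate of a Gaussian field with respect to white noise. The Pinsker intensity contributes only through its variance, whatever its spectrum.

Finally, the Thinning Lemma has many more equality cases than for a single variable.

\begin{theorem}\label{thm:equality}
Let $\xi$ be stationary with $h(\xi|\pi_1)<\infty$, and let $a\in(0,1)$. Then $h(T_a\xi|\pi_a)\le a\,h(\xi|\pi_1)$. Equality holds if and only if $\xi$ is a Cox process directed by a stationary random measure of zero Kolmogorov--Sinai entropy.
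\end{theorem}

\begin{remark}[Examples]\leavevmode
\begin{enumerate}
\item Let $\xi$ be the Cox process on $\R$ directed by $f(g_x\omega)\dd x$. Here $(g_x)$ is a mixing flow of zero entropy, such as a horocycle flow, and $f\ge0$ is bounded and nonconstant with mean one. Then $\xi$ is mixing, but $h(T_a\xi|\pi_a)/a=\E\phi(f)>0$ for every $a$. The Law of Thin Numbers has rate exactly $1/n$ here, in contrast with the bounds of order $n^{-2}$ in \cite{HJK,Y,K}.
\item Under the assumptions of Theorem \ref{thm:renyi}, $\Pi(\xi)$ lies in the tail $\sigma$-algebra of $\xi$ (Lemma \ref{lem:germ} and Theorem \ref{thm:germ}). So $\rho=1$ for tail trivial processes of unit intensity. This covers determinantal processes of unit intensity with a Hermitian convolution kernel \cite{OO}. They satisfy \eqref{eq:hyp} for all $a<1$ by \cite[Theorems 3.1 and 3.6]{GY}. For the sine process $S(k)=\min(|k|,1)$, and for $a<1$ the limit in Theorem \ref{thm:super} is $1-\frac a2+\frac{1-a}{a}\log(1-a)$.
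\item A stationary $\N$--valued field $(X_z)$ of finite mean becomes a stationary point process when we place $X_z$ independent uniform points in $z+Q$. This commutes with thinning and preserves relative entropy. Under the assumptions of Theorem \ref{thm:renyi}, $\rho=\E[X_0|\Pi]$ on $Q$. Independent fields give the setting of \cite{K}.
\item Take $X_z=1+Y_z$, where $(Y_z)$ is a Furstenberg system of the Liouville function. By \cite[Corollary 1.5]{KKLR} and Theorem \ref{thm:renyi}, Sarnak's conjecture holds if and only if $h(T_a\xi|\pi_a)/a\to0$ for all these processes.
\item Theorem \ref{thm:germ} fails without the entropy assumption. Let $(\varepsilon_z)_{z\in\Z}$ be independent fair bits, let $(z_j)_{j\ge1}$ enumerate $\Z$, and place a point at $z+\sum_j2^{-j}\varepsilon_{z+z_j}$ for each $z$. Any one point determines the whole process, so $\cF_{0+}\supset\sigma(\xi)$, while $\Pi(\xi)$ is trivial.
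\end{enumerate}
\end{remark}

\begin{remark}[Related work]
The closest precedents we know are due to Pinsker and Prelov. They showed that a weak signal of completely positive entropy in Gaussian noise has, to leading order, the information rate of a Gaussian signal \cite{PP1}. They also showed that a zero entropy sequence can be filtered without error from independent distortions \cite{PP2}. The inclusion $\Pi(\xi)\subset\cF_{0+}$ is a statement of the latter kind.

Theorem \ref{thm:germ} may be compared with the Rokhlin--Sinai description of $\Pi$ as a remote past \cite{RS}. It uses no ordering of space, although the two-sided tail can be much larger than $\Pi$ \cite{OW}. Conditioning on a random set of sites to compute entropy goes back to Kieffer \cite{Ki}. For the specific entropy of point processes under diffusion see \cite{EHJM}, and for the role of $\Pi$ in the Fourier analysis of random measures see \cite{Bj}.
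\end{remark}

\subsection{Organization}
Section \ref{s:prelim} constructs the Poisson--F\"ollmer process in infinite volume and proves the entropy formula. Theorems \ref{thm:renyi} and \ref{thm:germ} are proved in Subsection \ref{ss:thin}. Subsection \ref{ss:fisher} computes the limiting Fisher information of superpositions. Theorems \ref{thm:thin} and \ref{thm:super} are proved in Subsection \ref{ss:rates}, and Theorem \ref{thm:equality} in Subsection \ref{ss:eq}. The Appendix contains two results on sums of independent copies, needed only for Theorem \ref{thm:super}.

\section{Preliminaries}\label{s:prelim}

Everything in this section and in Subsection \ref{ss:thin} remains valid, with the same proofs, when $\mathrm dx$ is replaced by $n\dd x$ and $\pi_a$ by $\pi_{an}$. We use this version for $\eta^n$.

\subsection{Conditional entropies and intensities}

Let $\Lambda$ be a bounded Borel set and $\cG$ a $\sigma$-algebra. We write $H^{\cG}_\Lambda(\zeta|\pi_c)$ for the expected relative entropy in $\Lambda$ of the conditional law of $\zeta$ given $\cG$. Thus
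\begin{equation}\label{eq:cond}
H^{\cG}_\Lambda(\zeta|\pi_c)=H_\Lambda(\zeta|\pi_c)+\sI(\cG;\zeta|_\Lambda).
\end{equation}
This quantity is superadditive in $\Lambda$, increasing in $\cG$, and continuous along increasing sequences of $\sigma$-algebras.

For a random measure $\zeta$ with $\E\zeta(\Lambda)<\infty$, define
\[
\cE_\Lambda(\zeta|\cG):=\sup_g\E\Big[\int_\Lambda g\dd\zeta-\int_\Lambda(e^g-1)\dd x\Big],
\]
where $g(\omega,x)$ runs over bounded $\cG\otimes\mathrm{Borel}$ measurable functions.

\begin{lemma}\label{lem:E}\leavevmode
\begin{enumerate}
\item If $\E[\zeta|\cG]=r\dd x$ on $\Lambda$, then $\cE_\Lambda(\zeta|\cG)=\E\int_\Lambda\phi(r)\dd x$. If there is no such density, $\cE_\Lambda(\zeta|\cG)=\infty$.
\item $\cE_\Lambda(\zeta|\cG)$ is additive in $\Lambda$ and increasing in $\cG$. It is continuous along increasing sequences of $\sigma$-algebras, and along decreasing sequences on which it is finite.
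\item If $\cG\subset\cG'$ give the same finite value, then $\E[\zeta|\cG]=\E[\zeta|\cG']$ on $\Lambda$.
\item If $\zeta$ is a point process, then $H_\Lambda^{\cG}(\zeta|\pi_c)\ge c\,\cE_\Lambda(\zeta/c\,|\cG)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is the dual formula for the relative entropy between the finite measures $\p(\mathrm d\omega)\zeta(\omega,\mathrm dx)$ and $\p(\mathrm d\omega)\dd x$ on $\cG\otimes\mathrm{Borel}$. Monotonicity and continuity along increasing sequences follow from the definition, by bounded approximation of $g$. Along a decreasing sequence the densities satisfy $r_n(x)=\E[r_1(x)|\cG_n]$ for almost every $x$. They converge as reverse martingales, and $\phi(r_n)\le\E[\phi(r_1)|\cG_n]$ gives uniform integrability. Item (3) follows from the strict convexity of $\phi$. For (4), apply the variational formula for entropy to each conditional law, using $\log\E_{\pi_c}\exp\int_\Lambda g\dd\zeta=c\int_\Lambda(e^g-1)\dd x$.
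\end{proof}

We need the modified log-Sobolev inequality in the following form.

\begin{lemma}[Wu \cite{W}]\label{lem:wu}
If a point process $\zeta$ on $\Lambda$ has Papangelou intensity $c\lambda$, then $H_\Lambda(\zeta|\pi_c)\le c\E\int_\Lambda\phi(\lambda(\zeta,x))\dd x$.
\end{lemma}

Indeed, $\zeta$ then has a density $f$ with respect to $\pi_c$, and $f(\zeta+\delta_x)=\lambda(\zeta,x)f(\zeta)$; see \cite[Remark 2.7]{GY}. By \cite[Theorem 1.1]{W}, positive functions satisfy
\[
\operatorname{Ent}_{\pi_c}(f)\le c\int_\Lambda\E_{\pi_c}\Big[f(\zeta)\,\phi\Big(\frac{f(\zeta+\delta_x)}{f(\zeta)}\Big)\Big]\dd x .
\]
Truncating $f$ to $[1/m,m]$ does not increase the right-hand side, so the inequality extends to $f\ge0$.

The next lemma is standard, and allows us to add independent randomness freely.

\begin{lemma}\label{lem:iid}
Enlarging a system by an independent i.i.d.\ field $(U_z)_{z\in\Z^d}$ does not change its Pinsker factor.
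\end{lemma}

\begin{proof}
Let $\alpha$ be a finite partition of the enlarged system with $\hks(\alpha)=0$. If $k$ divides $n$, tile $B_n$ by $(n/k)^d$ translates $z+B_k$ with $z\in B_n$. The blocks $U_{z+B_k}$ are independent given $\cA$, so
\[
\sH(\alpha^{B_n})\ge\sum_z\sI(\theta_z^{-1}\alpha;U_{z+B_k}\,|\,\cA)=(n/k)^d\,\sI(\alpha;U_{B_k}\,|\,\cA).
\]
Hence $\sI(\alpha;U_{B_k}|\cA)=0$ for every $k$. Letting $k\to\infty$ gives $\sH(\alpha|\cA)=0$.
\end{proof}

Conditioning on $\Pi$ does not change the specific relative entropy.

\begin{lemma}\label{lem:free}
Let $\zeta$ be a stationary point process on a system with Pinsker factor $\Pi$. Then
\[
h(\zeta|\pi_c)=\sup_k\frac{H^\Pi_{\Lambda_k}(\zeta|\pi_c)}{|\Lambda_k|}\ge c\,\cE_Q(\zeta/c\,|\,\Pi).
\]
\end{lemma}

\begin{proof}
Let $\alpha\subset\Pi$ be a finite partition. With the tiling above, superadditivity and \eqref{eq:cond} give
\[
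(n/k)^dH^\alpha_{\Lambda_k}(\zeta|\pi_c)\le H_{\Lambda_n}^{\alpha^{B_n}}(\zeta|\pi_c)\le H_{\Lambda_n}(\zeta|\pi_c)+\sH(\alpha^{B_n}).
\]
Divide by $|\Lambda_n|$, let $n\to\infty$, and then let $\alpha$ increase to $\Pi$. We get $H^\Pi_{\Lambda_k}(\zeta|\pi_c)\le|\Lambda_k|\,h(\zeta|\pi_c)$. Since $H^\Pi_{\Lambda_k}\ge H_{\Lambda_k}$, the equality follows. The inequality is Lemma \ref{lem:E}(4) together with additivity and stationarity.
\end{proof}

\subsection{The Poisson--F\"ollmer Process}

Let $\xi$ be a stationary point process on an arbitrary system $(\Omega,\cA,\p)$. Enlarge the system by independent sequences $U_z=(U_{z,j})_{j\ge1}$ of independent uniform variables. Give the label $U_{z,j}$ to the $j$th point of $\xi$ in $z+Q$, in lexicographic order. This defines $\xi_t\sim T_t\xi$ and $\cF_t$ as in the introduction. By Lemma \ref{lem:iid}, the Pinsker factor $\Pi$ of the enlarged system lies in $\cA$.

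Given $\xi_t$, the labels of its points are independent, uniform on $(0,t)$, and independent of $\cA$. Hence
\begin{equation}\label{eq:markov}
\cF_t\text{ and }\cA\text{ are conditionally independent given }\xi_t .
\end{equation}
For $0\le t<1$, set
\[
\mu_t:=\frac{\xi-\xi_t}{1-t},\qquad e(t):=\cE_Q(\mu_t|\cF_t)=\cE_Q(\mu_t|\sigma(\xi_t)).
\]
When $e(t)<\infty$, we write $\lambda_t(x)=\lambda_t(\xi_t,x)$ for the density of $\E[\mu_t|\cF_t]$. This is the stochastic intensity of the process. For $s<t$, the labels above $s$ are uniform on $(s,1)$ given $\cA\vee\cF_s$, so $\E[\mu_t|\cA\vee\cF_s]=\mu_s$. Therefore
\begin{equation}\label{eq:mart}
e(s)=\cE_Q(\mu_t|\cF_s)\le e(t),\qquad\lambda_s(x)=\E[\lambda_t(x)|\cF_s]\quad\text{if }e(t)<\infty.
\end{equation}

For any point process, any $0<t<1$ and any measurable $G\ge0$, we have the \emph{exchange identity}
\begin{equation}\label{eq:exchange}
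\frac1t\E\int G(\xi_t-\delta_x,x)\,\xi_t(\mathrm dx)=\E\int G(\xi_t,x)\,\mu_t(\mathrm dx),
\end{equation}
because both sides equal $\E\int G(T_t(\xi-\delta_x),x)\,\xi(\mathrm dx)$. Thus $t\lambda_t$ is the Papangelou intensity of $\xi_t$. Put
\[
J(t):=\frac{I(\xi_t|\pi_t)}{t},\qquad 0<t\le1 .
\]
If $t<1$ and $J(t)<\infty$, then $J(t)=\E\int_Q(\lambda_t-1)^2\dd x\ge e(t)$, since $\phi(x)\le(x-1)^2$. By \eqref{eq:mart}, $J$ is nondecreasing on $(0,1)$. If $\xi$ has Papangelou intensity $p$, the common value in \eqref{eq:exchange} is $\E\int G(\xi_t,x)p(\xi,x)\dd x$. Then $\lambda_t=\E[p|\xi_t]$, so $J$ is nondecreasing on $(0,1]$. In particular, $I(T_a\xi|\pi_a)<\infty$ implies \eqref{eq:hyp}.

\subsection{Properties of the Poisson--F\"ollmer Process}

The first statement does not require stationarity.

\begin{lemma}\label{lem:two}
Let $\xi$ be a point process on a bounded set $\Lambda$. Put $H(t)=H_\Lambda(\xi_t|\pi_t)$ and $e_\Lambda(t)=\cE_\Lambda(\mu_t|\sigma(\xi_t))$. For $0\le a<b<1$,
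\begin{equation}\label{eq:two}
H(a)+(b-a)e_\Lambda(a)\le H(b)\le H(a)+(b-a)e_\Lambda(b).
\end{equation}
The first inequality also holds for $b=1$. Consequently, we have the Thinning Lemma
\begin{equation}\label{eq:TL}
H(a)\le\frac ab\,H(b),\qquad0<a<b\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\xi_b-\xi_a$. The pair $(\xi_a,\zeta)$ is obtained from $\xi_b$ by independent splitting. This operation sends $\pi_b$ to $\pi_a\otimes\pi_{b-a}$, and it is undone by addition. By the chain rule,
\[
H(b)=H(a)+H_\Lambda^{\sigma(\xi_a)}(\zeta|\pi_{b-a}).
\]
Since $\E[\zeta|\xi,\xi_a]=(b-a)\mu_a$, Lemma \ref{lem:E}(4) gives the first inequality.

For the second, assume $e_\Lambda(b)<\infty$ and let $\lambda$ be the density of $\E[\mu_b|\xi_b]=\E[\mu_b|\xi_a,\zeta]$. Given $\xi_a$, the process $\zeta$ is the $\frac{b-a}{1-a}$--thinning of $\xi-\xi_a$. Applying \eqref{eq:exchange} under the conditional law shows that $\zeta$ has Papangelou intensity $(b-a)\lambda$. Now use Lemma \ref{lem:wu} and average over $\xi_a$.

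Finally, \eqref{eq:two} gives both $H(a)\le ae_\Lambda(a)$ and $H(a)+(b-a)e_\Lambda(a)\le H(b)$. These imply \eqref{eq:TL}.
\end{proof}

We deduce the stationary version of the entropy formula in \cite{KL,ARS,K}.

\begin{proposition}\label{prop:formula}
For every stationary point process and every $a\in(0,1]$,
\[
h(\xi_a|\pi_a)=\int_0^ae(t)\dd t\in[0,\infty].
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:two} to $\xi|_{\Lambda_n}$. The quantity $e_{\Lambda_n}(t)$ is a sum over the cells $z+Q$, $z\in B_n$. Each term is at most $e(t)$. If $z+\Lambda_k\subset\Lambda_n$, the term is at least $\cE_Q(\mu_t|\sigma(\xi_t|_{\Lambda_k}))$, which tends to $e(t)$ as $k\to\infty$. Hence $e_{\Lambda_n}(t)/|\Lambda_n|\to e(t)$, and \eqref{eq:two} holds with $h(\xi_t|\pi_t)$ and $e(t)$ in place of $H(t)$ and $e_\Lambda(t)$.

Since $e$ is nondecreasing, lower Riemann sums give $h(\xi_a|\pi_a)\ge\int_0^ae$. Suppose the integral is finite, and let $a'<a$. Then $e(a')<\infty$, and upper Riemann sums give $h(\xi_{a'}|\pi_{a'})\le\int_0^ae$. As $a'\nearrow a$, both laws converge in total variation on every $\Lambda_n$. We conclude by lower semicontinuity, since $h$ is a supremum over $n$.
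\end{proof}

\section{Results}

\subsection{Thinning Lemma and the Pinsker factor}\label{ss:thin}

The key step is a conditional application of the Thinning Lemma. It bounds the Kolmogorov--Sinai entropy of anything that survives thinning.

\begin{lemma}\label{lem:survive}
Let $0<a<b\le1$, and let $\alpha$ be a finite partition that is measurable with respect to both $\cA$ and $\sigma(\xi_a)$. Then
\[
\hks(\alpha)\le\frac{a}{b-a}\,h(\xi_b|\pi_b).
\]
\end{lemma}

\begin{proof}
Write $\beta=\alpha^{B_n}$. Since $\sH(\alpha\,|\,\xi_a|_{\Lambda_k})\to0$ as $k\to\infty$, subadditivity gives $\sH(\beta\,|\,\xi_a|_{\Lambda_n})=o(|B_n|)$. The labels are independent of $\beta$, so \eqref{eq:TL} applies on each atom of $\beta$. Using \eqref{eq:cond} twice,
\begin{align*}
\sH(\beta)-o(|B_n|)=\sI(\beta;\xi_a|_{\Lambda_n})&\le H^\beta_{\Lambda_n}(\xi_a|\pi_a)\\
&\le\frac ab\,H^\beta_{\Lambda_n}(\xi_b|\pi_b)\le\frac ab\big(H_{\Lambda_n}(\xi_b|\pi_b)+\sH(\beta)\big).
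\end{align*}
Divide by $|B_n|$, let $n\to\infty$, and rearrange.
\end{proof}

\begin{lemma}\label{lem:germ}
$\cF_{0+}$ is contained in $\bigcap_k\sigma(\xi|_{\Lambda_k^c})$. If $h(\xi_b|\pi_b)<\infty$ for some $b\in(0,1]$, then $\cF_{0+}\subset\Pi(\xi)$.
\end{lemma}

\begin{proof}
Let $E\in\cF_{0+}$ and fix $k$. For each $s>0$, $\mathbf 1_E$ is a function of $\xi_s$ and its labels. Since $\p(\xi_s(\Lambda_k)>0)\to0$ as $s\to0$, the event $E$ is measurable with respect to $\xi|_{\Lambda_k^c}$ and $(U_z)_{z\notin B_k}$. By independence,
\[
\p(E\,|\,\xi,U_{B_k})=\p(E\,|\,\xi)=\p(E\,|\,\xi|_{\Lambda_k^c}).
\]
The left-hand side tends to $\mathbf 1_E$ as $k\to\infty$, which proves the first claim.

By \eqref{eq:markov}, $\mathbf 1_E=\p(E|\cF_a)=\p(E|\xi_a)$ for every $a>0$. Apply Lemma \ref{lem:survive} to the partition $\{E,E^c\}$ and let $a\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
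By Proposition \ref{prop:formula}, $e$ is finite on $[0,b)$, and $h(\xi_a|\pi_a)/a$ decreases to $e(0+)$ as $a\searrow0$. Fix $t\in(0,b)$. By \eqref{eq:mart} and Lemma \ref{lem:E}(2),
\[
e(0+)=\cE_Q(\mu_t|\cF_{0+})=\cE_Q(\xi|\cF_{0+}).
\]
The second equality holds because $\cF_{0+}\subset\cA$ and $\E[\mu_t|\cA]=\xi$. Similarly $\E[\xi_a/a\,|\,\Pi]=\E[\xi|\Pi]$. Lemmas \ref{lem:germ} and \ref{lem:free} now give, for every $a>0$,
\[
e(0+)=\cE_Q(\xi|\cF_{0+})\le\cE_Q(\xi|\Pi(\xi))\le\cE_Q(\xi|\Pi)\le\frac{h(\xi_a|\pi_a)}{a}.
\]
Letting $a\to0$ shows that the three middle terms all equal $e(0+)<\infty$. Lemma \ref{lem:E}(1) completes the proof.
\end{proof}

By Lemma \ref{lem:E}(3), we have also shown that
\begin{equation}\label{eq:rho}
\E[\xi|\Pi]=\E[\xi|\Pi(\xi)]=\E[\xi|\cF_{0+}]=\rho\dd x,\qquad\rho(x)=\E[\lambda_t(x)|\cF_{0+}]
\end{equation}
for $0<t<b$, on every system carrying $\xi$.

A law with intensity $ar$ on $\Lambda$, where $\int_\Lambda\phi(r)\dd x<\infty$, satisfies $H_\Lambda(\cdot|\pi_a)=H_\Lambda(\cdot|\pi_{ar})+a\int_\Lambda\phi(r)\dd x$. To see this, integrate the logarithm of the density of the Poisson law $\pi_{ar}$ with respect to $\pi_a$. Lemma \ref{lem:free} therefore yields
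\begin{equation}\label{eq:pyth}
h(\xi_a|\pi_a)-a\E\int_Q\phi(\rho)\dd x=\sup_k\frac{\E H_{\Lambda_k}\big(\p(\xi_a\in\cdot\,|\,\Pi)\,\big|\,\pi_{a\rho}\big)}{|\Lambda_k|}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:germ}]
In view of Lemma \ref{lem:germ}, it suffices to show that
\begin{equation}\label{eq:incl}
\Pi(\xi)\subset\sigma(\xi_a)\qquad\text{for every }a>0 .
\end{equation}

First, for any event $E$ of any system, $\p(E|\Pi)$ is measurable with respect to the factor $\cG$ generated by $E$. This is known (see \cite{GTW}), and it also follows from \eqref{eq:rho}. Using a new i.i.d.\ field, place one uniform point in $z+Q$ whenever $\theta_z\omega\in E$. The resulting process has specific relative entropy at most $1$, by convexity. By Lemma \ref{lem:iid} and \eqref{eq:rho}, $\p(E|\Pi)$ is a function of this process. Conditioning on the original system removes the new field, so $\p(E|\Pi)$ is $\cG$--measurable.

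Now let $u:\R^d\to[0,1]$ be measurable with bounded support, and put
\[
G(s):=\E\Big[\prod_{x\in\xi}(1-su(x))\,\Big|\,\Pi\Big],\qquad s\in\mathbb C,\ |s-1|<1 .
\]
The product is a polynomial in $s$ of modulus at most one on this disc. So $G$ is analytic with values in $L^2$. For real $s\in(0,a]$,
\[
G(s)=\E\Big[\prod_{x\in\xi_a}\big(1-\tfrac sau(x)\big)\,\Big|\,\Pi\Big],
\]
which is $\sigma(\xi_a)$--measurable by the previous paragraph. By analytic continuation, $G(1)$ is $\sigma(\xi_a)$--measurable as well.

The variables $\prod_{x\in\xi}(1-u(x))$ form a multiplicative class generating $\sigma(\xi)$. Hence $\p(E|\Pi)$ is $\sigma(\xi_a)$--measurable for every $E\in\sigma(\xi)$. Taking $E\in\Pi(\xi)$ proves \eqref{eq:incl}.
\end{proof}

\subsection{Fisher Information of superpositions}\label{ss:fisher}

In this subsection and the next, $\xi$ has unit intensity and satisfies the assumptions of Theorem \ref{thm:renyi}. We take $\cA=\sigma(\xi)$, so that $\Pi=\Pi(\xi)=\cF_{0+}$. Superscripts $i$ denote independent copies, and $\eta^n_t=\sum_{i\le n}\xi^i_t$.

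Proposition \ref{prop:formula}, with $n\dd x$ in place of $\mathrm dx$, reads
\begin{equation}\label{eq:sum}
h(\eta^n_a|\pi_{an})=n\int_0^ae_n(t)\dd t,\qquad e_n(t):=\cE_Q\Big(\frac1n\sum_{i\le n}\mu_t^i\,\Big|\,\sigma(\eta^n_t)\Big).
\end{equation}
If $e(t)<\infty$, conditioning first on $\xi^1_t,\dots,\xi^n_t$ gives
\begin{equation}\label{eq:Y}
e_n(t)=\E\int_Q\phi\Big(1+\frac{Y_{n,t}}{\sqrt n}\Big)\dd x,\quad Y_{n,t}(x):=\E\Big[\frac1{\sqrt n}\sum_{i\le n}(\lambda_t^i(x)-1)\,\Big|\,\eta^n_t\Big].
\end{equation}
In particular,
\begin{equation}\label{eq:dom}
ne_n(t)\le\E\int_QY_{n,t}^2\dd x=\frac{I(\eta^n_t|\pi_{tn})}{t}\le J(t).
\end{equation}

We also need the Pinsker intensity of a sum. By data processing, $h(\eta^n_b|\pi_{bn})\le nh(\xi_b|\pi_b)<\infty$. Apply \eqref{eq:rho} on the product system, to each $\xi^i$ and to $\eta^n$. Together with \eqref{eq:incl}, this gives
\begin{equation}\label{eq:rhosum}
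\E[\eta^n|\Pi(\eta^n)]=\sum_{i\le n}\rho^i\dd x,\quad\text{which is $\sigma(\eta^n_t)$--measurable for all $t>0$.}
\end{equation}

\begin{proposition}\label{prop:fisher}
Under the assumptions of Theorem \ref{thm:super}, the spectral measure of $\xi-\rho\dd x$ has a density $S$. For $0<t<a$,
\[
\lim_{n\to\infty}\E\int_QY_{n,t}^2\dd x=v+\int_{\R^d}\frac{t\,(S-1)^2}{S_t}\dd k .
\]
\end{proposition}

\begin{proof}
Fix $t\in(0,a)$. Since $J$ is nondecreasing, \eqref{eq:hyp} gives $J(t)<\infty$. We use complex $L^2$ spaces. Translations by $\R^d$ act on $L^2(\sigma(\xi,\xi_t))$ as a strongly continuous unitary group. They commute with the action of $\Z^d$, so they preserve $\Pi$.

\medskip
\emph{Step 1: linear statistics.} Let $N=\xi_t(\Lambda)$ and $N_m=\min(N,m)$. By \eqref{eq:exchange} with $G(\zeta,x)=\mathbf 1_\Lambda(x)\min(\zeta(\Lambda),m)$,
\[
\E N_m(N_m-1)\le t\E\Big[N_m\int_\Lambda\lambda_t\dd x\Big]\le C\|N_m\|_2 ,
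\]
with $C$ independent of $m$. So $\xi_t$, and hence $\xi$, is locally square integrable.

Let $\Gamma=S\dd k+\Gamma^{\mathrm s}$ be the Lebesgue decomposition of the spectral measure of $\xi-\rho\dd x$. We take $S$ even and finite everywhere. The measure $M_t:=\xi_t-t\rho\dd x$ has spectral measure
\[
\Gamma_t=t^2\Gamma+t(1-t)\dd k=tS_t\dd k+t^2\Gamma^{\mathrm s}.
\]
Let $L$ be the closure of $\{M_t(c):c\in C_c^\infty\}$ in $L^2$, and let $P_L$ be the projection onto it. Then $L\perp L^2(\Pi)$, and $M_t(c)\mapsto\hat c$ extends to an isometry of $L$ onto $L^2(\Gamma_t)$.

Put $u(x)=\lambda_t(x)-\rho(x)$ and $u(g)=\int gu\dd x$. By \eqref{eq:rho}, $u(x)\perp L^2(\Pi)$. For real $g,c\in C_c^\infty$, the exchange identity with $G(\zeta,x)=g(x)\zeta(c)$ gives
\[
\E\Big[\xi_t(c)\int g\lambda_t\dd x\Big]=\frac1t\E[\xi_t(g)\xi_t(c)]-\int gc\dd x .
\]
Write $\xi_t=M_t+t\rho\dd x$ and $\lambda_t=u+\rho$. The terms containing $\rho$ cancel, leaving
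\[
\E[u(g)M_t(c)]=\int\hat g\,\overline{\hat c}\,w\dd\Gamma_t,\qquad w:=\frac1t-\frac{\mathrm dk}{\mathrm d\Gamma_t}.
\]
The function $w$ is bounded, so $P_Lu(g)$ corresponds to $\hat gw$. We have $w=(S-1)/S_t$ Lebesgue almost everywhere, and $w=1/t$ on the singular part.

Sum over a real orthonormal basis $(g_j)$ of $L^2(Q)$ consisting of test functions supported in $Q$. Since $\sum_j|\hat g_j(k)|^2=1$ for every $k$,
\begin{equation}\label{eq:linear}
\int_Q\|P_Lu(x)\|_2^2\dd x=\int w^2\dd\Gamma_t=\int\frac{t(S-1)^2}{S_t}\dd k+\Gamma^{\mathrm s}(\R^d).
\end{equation}
The left-hand side is at most $\E\int_Q(\lambda_t-\rho)^2\dd x$. This tends to $0$ with $t$, by reverse martingale convergence in $L^2$. As $\Gamma$ does not depend on $t$, we conclude that $\Gamma^{\mathrm s}=0$.

\medskip
\emph{Step 2: reduction to additive functions.} Let $V$ be the space of centered $r\in L^2(\sigma(\xi_t))$ such that $r^1+\dots+r^n$ is $\sigma(\eta^n_t)$--measurable for every $n$. It is closed and translation invariant. By Proposition \ref{prop:proj} in the Appendix and dominated convergence,
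\[
\E\int_QY_{n,t}^2\dd x\longrightarrow\int_Q\|P_V(\lambda_t(x)-1)\|_2^2\dd x .
\]
By \eqref{eq:rhosum}, $L\subset V$ and $\rho(x)-1\in V$ for almost every $x$. We will show that
\begin{equation}\label{eq:V}
V\subset L\oplus L^2(\Pi).
\end{equation}
Granting this, $u(x)-P_Lu(x)\perp V$, and so $P_V(\lambda_t(x)-1)=(\rho(x)-1)+P_Lu(x)$. The two terms are orthogonal, and the proposition follows from \eqref{eq:linear}.

\medskip
\emph{Step 3: elements of $V$ have deterministic increments.} Let $r=r(\xi_t)\in V$, and let $\nu$ be the law of $\xi_t$. There is a measurable $F$ such that $r(\zeta)+r(\zeta')=F(\zeta+\zeta')$ for $\nu\otimes\nu$--almost all pairs. By \eqref{eq:exchange}, the image of $\lambda_t(\zeta,x)\nu(\mathrm d\zeta)\dd x$ under $(\zeta,x)\mapsto\zeta+\delta_x$ is absolutely continuous with respect to $\nu$. Therefore
\[
r(\zeta+\delta_x)+r(\zeta')=F(\zeta+\zeta'+\delta_x)=r(\zeta)+r(\zeta'+\delta_x)
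\]
almost everywhere for the measure $\lambda_t(\zeta,x)\lambda_t(\zeta',x)\nu(\mathrm d\zeta)\nu(\mathrm d\zeta')\dd x$. For fixed $x$ this is a product measure. Hence there is a deterministic function $c$ such that $r(\zeta+\delta_x)-r(\zeta)=c(x)$ almost everywhere for $\lambda_t(\zeta,x)\nu(\mathrm d\zeta)\dd x$.

By the definition of $\lambda_t$, it follows that almost surely $r(\xi_t+\delta_x)-r(\xi_t)=c(x)$ for every point $x$ of $\xi-\xi_t$. Given $\xi$, the variable $r$ is thus a square integrable function of independent Bernoulli variables whose discrete partial derivatives are constant. Its Walsh expansion is
\[
r=\E[r|\xi]+\sum_{x\in\xi}c(x)\big(\mathbf 1_{\{x\in\xi_t\}}-t\big).
\]
In particular, $\|r-\E[r|\xi]\|_2^2=t(1-t)\int|c|^2\dd x$. So $Dr:=c$ defines a bounded operator $D:V\to L^2(\R^d)$ that commutes with translations. It satisfies $DM_t(c)=c$, and $\ker D\subset L^2(\sigma(\xi))$.

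\medskip
\emph{Step 4: $L+\ker D$ is dense in $V$.} For $r\in V$, let $r_m\in V$ be its image under the spectral projection of the translation group associated with the set $\{S\le m\}$. Then $r_m\to r$. The Fourier transform of $Dr_m$ vanishes outside $\{S\le m\}$, so it belongs to $L^2(\Gamma_t)$ and corresponds to some $\ell_m\in L$. Since $\Gamma_t\ge t(1-t)\dd k$, approximation by test functions gives $D\ell_m=Dr_m$. Thus $r_m\in L+\ker D$.

\medskip
\emph{Step 5: $\ker D\subset L^2(\Pi)$.} Let $r\in\ker D$; we may assume that $r$ is real. The factor $\cG_n$ generated by $r^1+\dots+r^n$ lies both in $\sigma(\xi^1,\dots,\xi^n)$ and in $\sigma(\eta^n_t)$. Apply Lemma \ref{lem:survive} to $\eta^n$, and then use \eqref{eq:sum} and \eqref{eq:dom}:
\[
\hks(\cG_n)\le\frac t{a-t}\,h(\eta^n_a|\pi_{an})\le\frac t{a-t}\int_0^aJ(s)\dd s .
\]
The bound is finite and independent of $n$. By Proposition \ref{prop:growth} in the Appendix, $r$ is $\Pi$--measurable. Steps 4 and 5 prove \eqref{eq:V}.
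\end{proof}

\subsection{Law of Thin Numbers and Convergence Rates}\label{ss:rates}

For $y\ge-\sqrt n$ we have $0\le n\phi(1+y/\sqrt n)\le y^2$, and this expression tends to $y^2/2$ locally uniformly. Hence
\begin{equation}\label{eq:quad}
n\E\int_Q\phi\Big(1+\frac{W_n}{\sqrt n}\Big)\dd x-\frac12\E\int_QW_n^2\dd x\longrightarrow0
\end{equation}
whenever $W_n\ge-\sqrt n$ and $(W_n^2)$ is uniformly integrable for $\p\otimes\mathrm dx$.

Uniform integrability holds for $W_n=n^{-1/2}\sum_{i\le n}f^i$ whenever $f\in L^2(\Omega\times Q)$ and $\E f(x)=0$ for almost every $x$. Indeed, for bounded $f$ the fourth moments are bounded, and the general case follows by approximation in $L^2$. By Jensen's inequality it also holds for conditional expectations of such sums.

\begin{proof}[Proof of Theorem \ref{thm:thin}]
By \eqref{eq:sum},
\[
d_n:=h(T_{1/n}\eta^n|\pi_1)=\int_0^1e_n(s/n)\dd s .
\]
By symmetry, $e_n(t)=\cE_Q(\mu^1_t|\sigma(\eta^n_t))$. Adding the independent process $\xi_t^{n+1}$ to $\eta^n_t$ cannot increase this quantity. So $e_n(t)$ is nonincreasing in $n$ and nondecreasing in $t$, and $d_n$ is nonincreasing.

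Fix $t\in(0,b)$. For $n\ge1/t$,
\begin{equation}\label{eq:sandwich}
\E\int_Q\phi\Big(\frac1n\sum_{i\le n}\rho^i\Big)\dd x\le d_n\le e_n(t)\le\E\int_Q\phi\Big(\frac1n\sum_{i\le n}\lambda_t^i\Big)\dd x .
\end{equation}
The first inequality is Theorem \ref{thm:renyi} for $\eta^n$, combined with \eqref{eq:rhosum}. The last is Jensen's inequality in \eqref{eq:Y}. The averages on the right form a reverse martingale with limit $\E\lambda_t(x)=1$, and $e(t)<\infty$. Hence the right-hand side tends to zero.

Now suppose $J(b)<\infty$. Applying \eqref{eq:quad} to both ends of \eqref{eq:sandwich} gives
\[
\frac v2\le\liminf_{n\to\infty}nd_n\le\limsup_{n\to\infty}nd_n\le\frac{J(t)}2 .
\]
As $t\to0$ we have $\lambda_t\to\rho$ in $L^2(\Omega\times Q)$, so $J(t)\to v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Since $e\le J$, condition \eqref{eq:hyp} implies $h(\xi_a|\pi_a)<\infty$, so the results above apply. By \eqref{eq:Y}, \eqref{eq:quad} and Proposition \ref{prop:fisher}, for every $t\in(0,a)$,
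\[
ne_n(t)\longrightarrow\frac v2+\frac12\int\frac{t(S-1)^2}{1+t(S-1)}\dd k .
\]
By \eqref{eq:dom} and \eqref{eq:hyp}, dominated convergence applies in \eqref{eq:sum}. The result follows from Tonelli's theorem and the identity
\[
\int_0^a\frac{t\psi^2}{1+t\psi}\dd t=a\psi-\log(1+a\psi),\qquad\psi\ge-1 .\qedhere
\]
\end{proof}

\subsection{Equality cases}\label{ss:eq}

\begin{proof}[Proof of Theorem \ref{thm:equality}]
The inequality follows from \eqref{eq:TL}. Suppose that equality holds. By Proposition \ref{prop:formula}, $\int_0^ae=a\int_0^1e<\infty$. Since $e$ is nondecreasing, it is constant on $(0,1)$. Theorem \ref{thm:renyi} then gives $h(\xi|\pi_1)=\E\int_Q\phi(\rho)\dd x$. By \eqref{eq:pyth} at time $1$, the conditional law of $\xi$ given $\Pi$ is $\pi_\rho$. So $\xi$ is a Cox process directed by $\rho\dd x$. This measure is $\Pi$--measurable, and therefore has zero entropy.

Conversely, let $\xi$ be directed by a stationary random measure $\kappa$ of zero entropy. Work on the system generated by $(\kappa,\xi)$, in which $\sigma(\kappa)\subset\Pi$. For $s\in(0,1]$, Lemma \ref{lem:free} gives
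\[
h(\xi_s|\pi_s)\ge s\,\cE_Q(\kappa|\sigma(\kappa)).
\]
Hence $\kappa$ has a density $r$, and the right-hand side is $s\E\int_Q\phi(r)\dd x$. Since $\xi_s$ is a mixture of the laws $\pi_{sr}$, convexity of relative entropy gives the reverse inequality. Thus $h(\xi_s|\pi_s)$ is linear in $s$.
\end{proof}

\section*{Appendix}

The first result identifies what can be estimated from a sum of many independent copies. The monotonicity in it comes from the variance drop argument of \cite{DKS,ABBN,MB}.

\begin{proposition}\label{prop:proj}
Let $\zeta^1,\zeta^2,\dots$ be i.i.d.\ point processes with law $\nu$, and let $\Sigma_n=\zeta^1+\dots+\zeta^n$. For centered $r\in L^2(\nu)$, put $R_nr=n^{-1/2}\sum_{i\le n}r(\zeta^i)$. Let $V$ be the space of those $r$ for which $R_nr$ is $\sigma(\Sigma_n)$--measurable for all $n$. Then
\[
\big\|\E[R_nr\,|\,\Sigma_n]\big\|_2\searrow\|P_Vr\|_2 .
\]
\end{proposition}

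\begin{proof}
Each $R_n$ is an isometry. Put $F_n=\E[R_nr|\Sigma_n]$ and $A_nr=R_n^*F_n$. Then $0\le A_n\le\mathrm{Id}$ and $q_n:=\|F_n\|_2^2=\langle A_nr,r\rangle$.

Let $m\le n$. By independence and symmetry, $\E[F_m|\Sigma_n]=\E[R_mr|\Sigma_n]=\sqrt{m/n}\,F_n$. Therefore
\[
q_n^2=\frac nm\,|\langle F_m,F_n\rangle|^2\le\frac nm\,q_m\,\big\|\E[F_n|\zeta^1,\dots,\zeta^m]\big\|_2^2 .
\]
Consider the Hoeffding decomposition of the centered symmetric function $F_n$. Its component of order one has norm $\|A_nr\|_2$. Conditioning on $m$ variables multiplies the squared norm of the component of order $j$ by $\binom mj/\binom nj\le(m/n)^j$. Hence
\[
q_n^2\le q_m\Big(\|A_nr\|_2^2+\frac mn\big(q_n-\|A_nr\|_2^2\big)\Big)\le q_mq_n .
\]
So $A_n$ decreases, and it converges strongly to some $A$ with $0\le A\le\mathrm{Id}$.

Letting $n\to\infty$ and then $m\to\infty$ gives $\langle Ar,r\rangle\le\|Ar\|_2^2$. Since $A-A^2\ge0$, it follows that $A$ is a projection. Finally, $Ar=r$ if and only if $q_n=\|r\|_2^2$ for all $n$, that is, if and only if $r\in V$.
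\end{proof}

The second result says that the entropy of sums is unbounded unless the summand has zero entropy.

\begin{proposition}\label{prop:growth}
Let $Z$ be a real square integrable function on a system. Let $\cG_n$ be the factor of the product system generated by the sum $Z^1+\dots+Z^n$ of $n$ independent copies. If $\sup_n\hks(\cG_n)<\infty$, then $Z$ is $\Pi$--measurable.
\end{proposition}

\begin{proof}
Replacing $Z$ by $Z-\E[Z|\Pi]$ preserves the hypothesis, since joining with a zero entropy factor does not increase entropy. So we suppose that $\E[Z|\Pi]=0$ and $\|Z\|_2=1$, and derive a contradiction.

Write $Z_z=Z\circ\theta_z$. Define binary fields and their mutual information rate by
\[
X^n_z:=\mathbf 1_{\{Z^1_z+\dots+Z^n_z>0\}},\qquad i_n:=\lim_{k\to\infty}\frac{\sI(X^n_{B_k};X^{2n}_{B_k})}{|B_k|}.
\]

\emph{Upper bound.} Let $h_n=\hks(\cG_n)$. If finite partitions $\alpha\subset\cG_n$ and $\beta\subset\cG_{2n}$ determine $X_0^n$ and $X^{2n}_0$ respectively, then $i_n\le\hks(\alpha)+\hks(\beta)-\hks(\alpha\vee\beta)$. The factor $\cG_n\vee\cG_{2n}$ is generated by two independent copies of $\cG_n$, so its entropy is $2h_n$. Letting $\alpha$ and $\beta$ increase to $\cG_n$ and $\cG_{2n}$ gives $i_n\le h_{2n}-h_n$. Hence $\sum_ji_{2^j}<\infty$, and $\liminf_ni_n=0$.

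\medskip
\emph{Lower bound.} Fix a small $\varepsilon>0$. Choose a finitely valued $W$ with mean zero, variance one and $\|Z-W\|_2\le\varepsilon$. Then $\|\E[W|\Pi]\|_2\le\varepsilon$. Define $\tilde X^n$ from $W$ as $X^n$ was defined from $Z$.

Let $K\subset\Z^d$ be an independent random set containing each site independently with probability $a$. Put
\[
\delta(K):=\big\|\E[W_0\,|\,W_z,\ z\in K\setminus\{0\}]\big\|_2^2 ,
\]
computed for fixed $K$. We claim that $\E\delta(K)\le4\varepsilon^2$ for some $a>0$.

To see this, split $Q$ into $m$ equal boxes, one for each value of $W$. Place one uniform point in the box of $z+Q$ that corresponds to $W_z$. This process has specific relative entropy at most $1+\log m$, by convexity. Its $a$--thinning reveals a set distributed as $K$, together with the values $(W_z)_{z\in K}$. By Lemmas \ref{lem:iid} and \ref{lem:germ}, as $a\to0$,
\[
\E\delta(K)\le\|\E[W|\cF_a]\|_2^2\longrightarrow\|\E[W|\cF_{0+}]\|_2^2\le\varepsilon^2 .
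\]
This proves the claim, and we fix such an $a$.

For fixed $K$, let $p_n=\p(\tilde X^n_0=1\,|\,W^i_z:\ i\le n,\ z\in K\setminus\{0\})$. Two conditionally independent copies of $W_0$ given $(W_z)_{z\in K\setminus\{0\}}$ have correlation $\delta(K)$. By the bivariate central limit theorem, $\E p_n\to\frac12$ and $\E p_n^2\to\frac14+\frac1{2\pi}\arcsin\delta(K)$. Thus
\[
\E(2p_n-1)^2\longrightarrow\frac2\pi\arcsin\delta(K)\le\delta(K).
\]
The binary entropy function satisfies $\mathsf h(p)\ge(1-(2p-1)^2)\log2$. Averaging over $K$ with Fatou's lemma,
\begin{equation}\label{eq:pin}
\liminf_{n\to\infty}\sH\big(\tilde X^n_0\,\big|\,K,\tilde X^n_{K\setminus\{0\}}\big)\ge(1-4\varepsilon^2)\log2 .
\end{equation}

Let $B=B_k$ and $C=K\cap B$. By data processing, the chain rule and stationarity,
\begin{align*}
\sI(X^n_B;X^{2n}_B)&\ge\sH(X^n_C|K)-\sH(X^n_C|X^{2n}_C,K)\\
&\ge\sH(\tilde X^n_C|K)-\sH(\tilde X^n_C|X^n_C,K)-\sH(X^n_C|X^{2n}_C,K)\\
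&\ge a|B|\Big(\sH\big(\tilde X^n_0\,\big|\,K,\tilde X^n_{K\setminus\{0\}}\big)-\sH(\tilde X^n_0|X^n_0)-\sH(X^n_0|X^{2n}_0)\Big).
\end{align*}
The central limit theorem also gives
\[
\p(\tilde X_0^n\ne X_0^n)\to\frac{\arccos\E[ZW]}{\pi}\le\frac\varepsilon2,\qquad\p(X_0^n\ne X_0^{2n})\to\frac14 .
\]
By Fano's inequality and \eqref{eq:pin},
\[
\liminf_{n\to\infty}i_n\ge a\Big((1-4\varepsilon^2)\log2-\mathsf h(\varepsilon/2)-\mathsf h(1/4)\Big).
\]
Since $\mathsf h(1/4)<\log2$, the right-hand side is positive for small $\varepsilon$. This contradicts the upper bound.
\end{proof}

\end{document}
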